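# Auditing Calibrated Regret Can Force Collusion: The Case for Testing Only Price Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how sellers respond when their pricing algorithms are audited for calibrated regret, as proposed by Hartline, Long, and Zhang (2024) and refined by Hartline, Wang, and Zhang (2025). Some collusion is known to pass this audit when the regulator knows costs only up to a range. We show that the audit can also *cause* collusion. For any cost range that extends above the true cost, however slightly, there is a market in which every equilibrium is competitive without the audit and every subgame-perfect equilibrium earns nearly the monopoly profit with it. If only compliant algorithms may be deployed, the competitive equilibrium can also disappear under linear and logit demand.

The harm comes from the *upward swaps*, which ask whether a seller should have charged more. We propose testing only the downward swaps. When profits have increasing differences, this leaves worst-case prices exactly unchanged, at every regret threshold. With a notice-then-fine enforcement rule, it keeps competition as the unique subgame-perfect equilibrium of standard markets, whatever the fine. No other set of swaps has both properties.

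## 1 Introduction

Pricing algorithms can reach supra-competitive prices without communicating (Calvano et al., 2020), which puts them outside an antitrust doctrine built on agreements. Harrington (2018) therefore suggests a per se rule that prohibits a class of algorithms. Hartline et al. (2024, 2025) make this suggestion concrete. A seller must show from her data that she has low *calibrated regret*: she could not have gained much by systematically swapping some of her prices for others. Since her cost is private, it suffices that her regret be low at some cost in a plausible range.

The case for a per se rule is that compliance is easy. A competitive seller can always run a learning algorithm that passes, so the rule appears harmless to competitive markets. Work on the audit has accordingly treated it as a classifier and tried to reduce its false positives and false negatives.

An enforced audit also changes the game that sellers play. It tells a seller that she *must* follow when her rival raises his price. It tells a seller who has priced as if her cost were high that she *may not* return to competition. This paper asks:

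> Can the audit make a competitive market collusive? If so, which swaps should the regulator test?

### 1.1 Our Contributions

We consider two forms of enforcement. Under *fines*, a seller may use any strategy and pays a fixed amount if she fails the test. Under a *mandate*, she may deploy only algorithms that guarantee low regret. Table 1 summarizes the results. The hypotheses of each entry are in the cited statement.

| | Testing all swaps | Testing downward swaps |
|---|---|---|
| Highest prices that pass | benchmark | the same (Theorem 5.2) |
| Equilibria under fines | can all be near monopoly (Theorem 4.1) | only the competitive one (Theorem 5.3) |
| Competitive equilibrium under a mandate | can disappear (Theorem 4.3) | survives (Proposition 5.4) |
| Cost that is tested | best fit in the range | top of the range (Lemma 5.1) |
| Price experiments needed | discounts and surcharges | discounts (Proposition 5.5) |

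*Table 1: Comparison of the two audits.*

#### 1.1.1 The Audit Can Force Collusion

We construct a duopoly with $k$ prices whose unregulated equilibria earn a $1/k$ fraction of the monopoly profit, up to lower-order terms. With the audit, under either form of enforcement, every equilibrium earns at least a $1-4/k$ fraction. Under fines, a seller overprices until she has used up the regret that the threshold allows. From then on any price cut would make her fail, so she has a commitment that the regulator enforces.

This differs from a false negative, where the audit overlooks collusion that would have occurred anyway. Narrowing the cost range, the remedy that Hartline et al. (2025) suggest for unknown costs, does not remove the worst case.

#### 1.1.2 Testing Only Price Cuts

*Downward regret* counts only swaps to lower prices. Under increasing differences, every outcome that passes the downward test lies below an outcome that passes the calibrated test, price by price and round by round. The upward swaps thus give consumers no worst-case protection. Once they are dropped, the test can be enforced without disturbing a competitive market.

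#### 1.1.3 No Other Set of Swaps Works

Omitting any downward swap weakens the worst-case guarantee. Adding any upward swap to the downward ones creates a collusive equilibrium in some otherwise competitive market (Theorem 6.1).

### 1.2 Related Work

**Regulation of Algorithmic Collusion.** Regret-based regulation is due to Hartline et al. (2024) and Chassang and Ortner (2023); see Hartline (2026) for a survey. Hartline et al. (2025) show that best-in-hindsight regret is too weak a standard, and show by simulation that Q-learning can pass the audit at an inflated cost. Nisan and Zerah (2026) establish the weakness of best-in-hindsight regret under logit demand, and Xu et al. (2026) study correlated conduct that audits miss. These papers ask which behavior passes. We ask which behavior is left once sellers optimize against the rule.

**Side Effects of Antitrust Enforcement.** Penalties can stabilize a cartel, for instance when cheating attracts attention (Harrington, 2004) or when renegotiation becomes costly (McCutcheon, 1997). The closest work to our question is Ortner et al. (2022), who show that tests which competitive firms pass do not create new collusive equilibria. Their result concerns discounting firms and is asymptotic in the length of monitoring. Our sellers weigh all audited rounds equally. In this regime such a test can create collusion and also eliminate competition.

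**Commitment and Exploitation of a Learner.** The value of committing to an inflated cost is the theme of strategic delegation (Fershtman and Judd, 1987; Sklivas, 1987). Kolumbus and Nisan (2022) study such misreports to learning agents. Deng et al. (2019) and Arunachaleswaran et al. (2024) show that a no-regret learner can be led like a Stackelberg follower. Theorem 4.3 combines these ideas: the law makes the rival follow, and the cost range lets the leader pass too. In the game with fines, no commitment power is assumed.

**Restricted Deviations.** Subfamilies of swaps have been used to analyze learning outcomes, for example by Ahunbay and Bichler (2025) and, with deviations in one direction, by Chemla (2026). Our positive results use the monotone iteration and dominance arguments of Topkis (1979) and Milgrom and Roberts (1990).

### 1.3 Limitations

First, our results on fines assume that the regulator computes regret exactly. Theorem 5.3 also requires her to recognize an overpriced round, and it relies on backward induction with complete information. We do not prove it for noisy estimates. The negative results on mandates do not depend on how regret is estimated.

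Second, dropping the upward swaps is lossless only under some complementarity. Consider the game that Hartline et al. (2025) use to manipulate mean-based learners, which lacks it. Let seller 2 always post 3, and let seller 1 post 3 in 52% of the rounds and 1 otherwise. Both have zero downward regret, and both earn more than in equilibrium.

Third, the market of Theorem 4.1 is built for the purpose and needs a small threshold. For standard demand, our result requires one seller's cost to be near the bottom of the range.

## 2 Preliminaries

There are $n$ sellers and $T$ rounds. In each round the sellers simultaneously post prices from a set $\mathcal P\subset[0,1]$ of size $k$, having seen all past prices. Seller $i$ has true cost $c_i$ in the plausible range $C=[\underline c,\bar c]\subset[0,1]$. Her demand $x_i^t:\mathcal P^n\to[0,1]$ is non-increasing in her own price. Her profit, evaluated at a cost $c$, is
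$$u_i^t(\mathbf p;c)=(p_i-c)\,x_i^t(\mathbf p).$$
For fixed $c$, profits lie in an interval of length 1.

Demands and true costs are known to the sellers. The market is *stationary* if demand does not depend on $t$. A *play* is a sequence $\mathbf p^1,\dots,\mathbf p^T$ of price profiles. It is *competitive* if each $\mathbf p^t$ is a pure Nash equilibrium of round $t$ at the true costs.

A *swap* is a pair $(p,q)$ of distinct prices. It is *downward* if $q<p$ and *upward* otherwise. The gain from posting $q$ in round $t$ is
$$g_i^t(q;c)=u_i^t(q,\mathbf p^t_{-i};c)-u_i^t(\mathbf p^t;c).$$

**Definition 2.1 (Regret).** For a set $S$ of swaps, the *$S$-regret* of seller $i$ after round $t$ at cost $c$ is
$$\frac1T\sum_{p\in\mathcal P}\ \max_{q:\ q=p\text{ or }(p,q)\in S}\ \sum_{s\le t:\ p_i^s=p} g_i^s(q;c).$$
If $S$ contains all swaps, this is the *calibrated regret* $R_i^t(c)$. If $S$ consists of the downward swaps, it is the *downward regret* $D_i^t(c)$. The *plausible* regret is the minimum over $c\in C$ of the regret after round $T$.

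Hartline et al. (2025) average each round over the seller's price distribution, whereas we use her realized price. For each swap the difference is a martingale that is affine in $c$. The two versions therefore differ by $O(k^2/\sqrt T)$ in expectation, uniformly in $c$.

For any cost, the algorithm of Blum and Mansour (2007) guarantees distribution-averaged regret $O(k\sqrt{\log k/T})$ against all rivals. Its expected regret in our sense is thus at most some $\varepsilon_T=O(k^2/\sqrt T)$. We call it the *learner* for that cost.

**Definition 2.2 (Complementarity).** A market is *regular* if, in every round and at both costs $c_i$ and $\bar c$:

1. seller $i$'s profit is single-peaked in her own price, meaning that it increases strictly up to her smallest best response, is constant up to her largest, and decreases strictly afterwards; and
2. these two best responses are non-decreasing in the rivals' prices.

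A market has *increasing differences* if $u_i^t(q,\mathbf p_{-i};\bar c)-u_i^t(p,\mathbf p_{-i};\bar c)$ is non-decreasing in $\mathbf p_{-i}$ whenever $q>p$.

Linear and logit demand for substitutes are regular. Linear demand also has increasing differences.

## 3 A Framework of Enforcement

Fix a set $S$ of swaps and a threshold $r$. Call round $t$ *improvable* for seller $i$ at cost $c$ if $g_i^t(q;c)>0$ for some $(p_i^t,q)\in S$.

**Definition 3.1 (Tests).** A seller passes the *final test* if her plausible $S$-regret is at most $r$. In the *notice test*, a cost $c$ is *refuted* if her $S$-regret at $c$ exceeds $r$ after some round and a later round is improvable at $c$. She passes if some cost in $C$ is never refuted.

The final test with all swaps is the audit of Hartline et al. (2024, 2025) without estimation error. The notice test is a continual version that warns a seller when she crosses the threshold and convicts her at the next offense.

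A seller whose regret at some cost stays at most $r$ passes the notice test. Conversely, passing it implies plausible regret at most $r+1/T$. Indeed, at an unrefuted cost the regret is at most $r$ before the last improvable round, grows by at most $1/T$ in that round, and cannot grow afterwards.

**Definition 3.2 (Fines).** In the game with fine $F$, a seller's payoff is her average profit at her true cost, minus $F$ if she fails the test.

This game is finite, so it has a subgame-perfect equilibrium. We allow mixed strategies throughout.

**Definition 3.3 (Mandates).** A *$\delta$-mandate* specifies a set of permitted strategies for each seller such that, against all strategies of the rivals:

1. every permitted strategy has expected plausible $S$-regret at most $\delta$; and
2. for each $c\in C$, some permitted strategy guarantees expected $S$-regret at most $\delta$ at cost $c$.

An *equilibrium* under the mandate is a Nash equilibrium among permitted strategies, with average profits as payoffs.

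These two conditions are the soundness and completeness that the statistical audits are designed to provide. The *full* $\delta$-mandate permits every strategy satisfying condition 1. It satisfies condition 2 once $\varepsilon_T\le\delta$. It then has an equilibrium, since each seller's permitted mixed strategies form a nonempty polytope.

## 4 Calibrated Regret Audits Can Force Collusion

Our first result is that the audit can move a market from one extreme to the other. Proofs not given in the text appear in Appendix A.

**Theorem 4.1.** *Let $\underline c\le c<\bar c<1$, and let $k\ge5$ satisfy $k>(1-c)/(1-\bar c)$. There are a constant $r_0>0$ and a stationary, regular duopoly with $k$ prices and true costs $c$, whose total profit per round never exceeds $1-c$, with the following properties.*

1. *(no regulation) Every Nash equilibrium of the repeated game is competitive, with total average profit at most $(1-c)/k$.*
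2. *(fines) Let calibrated regret be tested by either test, with $0<r\le r_0$, $F>1$, and $T$ sufficiently large. Then every subgame-perfect equilibrium has expected total average profit at least $(1-4/k)(1-c)$.*
3. *(mandates) The same lower bound holds in every equilibrium under every $\delta$-mandate for calibrated regret with $\delta\le r_0$.*

In this market each seller wants to price one step below her rival, so prices unravel to the bottom. A seller with cost $\bar c$ would instead always post the second-highest price.

Now let a seller post the highest price until her regret at $\bar c$ reaches the threshold. This rules out all costs appreciably below $\bar c$ and exhausts her allowance at the others. She can pass only by posting the second-highest price forever, because a price cut would show up as regret for an upward swap. Her rival understands this and follows her up. Either seller can take this route, so no equilibrium can give either of them less.

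Next we show that the harm also arises under textbook demand.

**Definition 4.2 (Smooth duopoly).** A *smooth duopoly* has stationary, continuously differentiable demands on $I^2$, for a closed interval $I\subset[0,1]$, with $\partial x_i/\partial p_j>0$ for $j\ne i$. For every $c\in C$ and rival price $q$, profit is single-peaked with a unique best response $b_i(q,c)>c$ in the interior of $I$. The function $b_i$ is continuously differentiable, with $0<\partial_q b_i<1$ and $\partial_c b_i>0$. Sellers post prices from a finite grid $\mathcal P\subset I$.

Linear demand qualifies on suitable intervals. So does logit demand, for which $\partial_qb_i=x_ix_j/(1-x_i)$ and $\partial_cb_i=1-x_i$.

For each pair of costs $\hat{\mathbf c}\in C^2$, the one-round game on $I^2$ has a unique pure equilibrium $\mathbf e(\hat{\mathbf c})$. Define
$$\Pi_1(\hat{\mathbf c})=u_1(\mathbf e(\hat{\mathbf c});c_1),\qquad V_1=\max_{\hat c_1\in C}\ \min_{\hat c_2\in C}\ \Pi_1(\hat c_1,\hat c_2).$$
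Seller 1's competitive profit is $\Pi_1(c_1,c_2)$.

**Theorem 4.3.** *Fix a smooth duopoly.*

1. *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If every point of $I$ is within $\delta$ of the grid, then seller 1 earns at least $V_1-\varepsilon$ in every equilibrium under every $\delta$-mandate for calibrated regret.*
2. *If $c_1<\bar c$ and $c_2$ is sufficiently close to $\underline c$, then $V_1$ strictly exceeds her competitive profit.*

**Example 4.4 (Hotelling).** Let $x_i=\frac12+p_j-p_i$ on $I=[0.45,0.95]$, with true costs $0$ and $C=[0,\frac38]$. Then $e_1(\hat{\mathbf c})=\frac12+\frac13(2\hat c_1+\hat c_2)$, so the competitive price is $\frac12$. Moreover,
$$\Pi_1(\tfrac38,\hat c_2)=\Big(\frac34+\frac{\hat c_2}{3}\Big)\Big(\frac38+\frac{\hat c_2}3\Big)\ge\frac9{32}.$$
The same bound applies to seller 2. Buyers therefore pay at least $\frac9{16}-2\varepsilon$ on average in every regulated equilibrium, an overcharge of about 12.5%.

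## 5 Testing Downward Regret

The downward test needs no search for a plausible cost.

**Lemma 5.1.** *The gain of a downward swap is non-increasing in the cost. Hence a seller passes either downward test if and only if she passes it at the cost $\bar c$.*

*Proof.* For $q<p_i^t$, the coefficient of $c$ in $g_i^t(q;c)$ is $x_i^t(\mathbf p^t)-x_i^t(q,\mathbf p_{-i}^t)\le0$. ∎

In particular, a seller who best responds in each round passes even if her cost fluctuates, provided that it stays at most $\bar c$. So does every seller who passes the calibrated test. The next theorem shows that this added permissiveness admits no higher prices.

**Theorem 5.2 (No loss).** *Suppose that the market has increasing differences, with demand varying arbitrarily across rounds. Consider a play on which all sellers pass the final downward test with threshold $r$. There is a play, with every price in every round at least as high, on which all sellers pass the final calibrated test with threshold $r$.*

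*For $r=0$, the same holds in every stationary regular market.*

Thus, for any measure of consumer harm that is non-decreasing in prices, the worst passing play is exactly as bad under one test as under the other. The two tests differ in the incentives that they create.

**Theorem 5.3 (No harm).** *Consider a regular market in which each round $t$ has a unique pure Nash equilibrium $\mathbf e^t$. Under the downward notice test, for all $r\ge0$, $F\ge0$ and $T$, the unique subgame-perfect equilibrium posts $\mathbf e^t$ in round $t$ after every history.*

The theorem applies to the market of Theorem 4.1. There, with the same enforcement rule, threshold and fine, deleting the upward swaps turns near monopoly into competition. Under a mandate, the competitive equilibrium likewise survives.

**Proposition 5.4.** *Suppose that demand is stationary and non-decreasing in the rivals' prices, and let $\mathbf e$ be a pure Nash equilibrium with non-negative profits. If $\delta\ge\varepsilon_T+1/T$, then the full $\delta$-mandate for downward regret has an equilibrium in which $\mathbf e$ is posted in every round.*

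**Estimation from data.** Suppose that a seller logs the distribution $\pi^t$ from which she draws her price, and that she draws independently of her rivals' current prices. For $q$ in the support of $\pi^t$, let $\hat x^t(q)=\mathbf 1[q=p_i^t]\,x_i^t(\mathbf p^t)/\pi^t(q)$. We restrict the estimator of Hartline et al. (2025) to downward swaps:
$$\widetilde D=\frac1T\sum_p\max_{q\le p}\sum_{t:\ \pi^t(p)>0}\pi^t(p)\big[(q-\bar c)\hat x^t(q)-(p-\bar c)\hat x^t(p)\big].$$

**Proposition 5.5.** *Suppose that whenever $\pi^t(p)>0$, every $q\le p$ has $\pi^t(q)\ge\underline\pi$. If $T\ge 8k^2\ln(k^2/\alpha)/(\varepsilon\underline\pi)^2$, then $|\widetilde D-D_i^T(\bar c)|\le\varepsilon$ with probability at least $1-\alpha$.*

Random discounts therefore suffice. They do not suffice for the pessimistic calibrated regret of Hartline et al. (2025), which treats demand as flat above the support. Suppose that the highest supported price is always $m$ and has probability at least $\frac12$. Then, at every cost, the pessimistic regret is at least $\frac12(\max\mathcal P-m)$ times the average demand at $m$.

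## 6 On the Choice of Swaps

The downward swaps are the only set for which Theorems 5.2 and 5.3 both hold.

**Theorem 6.1.** *Let $\underline c<\bar c<\min\mathcal P$, and let $S$ be a set of swaps.*

1. *If $S$ omits a downward swap, then the conclusion of Theorem 5.2 fails for the final $S$-test, for all small $r$, in some market with increasing differences.*
2. *If $S$ contains all downward swaps and some upward swap, then the conclusion of Theorem 5.3 fails for the notice $S$-test. Specifically, there are $r>0$ and a stationary regular duopoly with a unique pure Nash equilibrium such that, for all $F>1$ and large $T$, some subgame-perfect equilibrium has both sellers price above it in most rounds, and neither is fined.*

## 7 Conclusion

An audit that every competitive seller can pass may still harm a competitive market. With uncertain costs, the upward swaps of calibrated regret commit sellers to high prices and oblige their rivals to follow. Under increasing differences these swaps add nothing to the worst-case guarantee, and the regulator can drop them. Two questions remain open: whether a test based on noisy bandit data can keep competition as the *only* equilibrium, and which swaps should be tested when prices are not complements.

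## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 4.1

**Step 1: The market.** Let $K=k-1$ and $h=(1-c)/k$. The prices are $c+jh$ for $j=1,\dots,K+1$, and we refer to them by $j$. Write a cost as $c+dh$. The true cost is $d=0$, and $\bar c$ is $d=\Delta:=(\bar c-c)/h$. The hypothesis on $k$ gives $0<\Delta<K$. Fix
$$\eta=\frac{\min\{\Delta,1\}}{4K^2},\qquad 0<a<\min\Big\{\frac\eta2,\frac{K-\Delta}{4K}\Big\},\qquad r_0=\frac{h^3a}{100}.$$

Let $\ell^-=\max\{\ell-1,1\}$. A seller who posts $j$ against $\ell$ has demand
$$x(j,\ell)=\frac12\min\Big\{1,\frac{\ell^-}{j}\Big\}-\eta\quad(j\le K),\qquad x(K+1,\ell)=\frac{(K-\Delta)\,x(K,\ell)-a}{K+1-\Delta}.$$
Since $x(K,\ell)\ge 1/(4K)$, demand lies in $(0,\frac12)$ and is non-increasing in $j$. In particular, total profit is at most $1-c$. Also,
$$w:=\min_\ell\,[x(K,\ell)-x(K+1,\ell)]>0.$$

Profit at cost $d$ is $h\,v_d(j,\ell)$, where $v_d(j,\ell)=(j-d)\,x(j,\ell)$. For $j<K$,
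$$v_d(j+1,\ell)-v_d(j,\ell)=\begin{cases}\frac12-\eta& j<\ell^-,\\[1mm] \dfrac{d\,\ell^-}{2j(j+1)}-\eta& j\ge \ell^-.\end{cases}\tag{1}$$
At $d=\Delta$, both expressions are at least $\eta$. For $d=\Delta-z$ with $z\ge0$ we have $v_d=v_\Delta+zx$, and hence
$$v_d(K,\ell)-v_d(j,\ell)\ge\eta-\frac z2\quad(j<K),\qquad v_d(K,\ell)-v_d(K+1,\ell)\ge a+zw.\tag{2}$$
The last inequality is an equality at $z=0$.

By (1) and (2), profit is single-peaked, with peak $\ell^-$ at the true cost and peak $K$ at $\bar c$. So the market is regular, and $(1,1)$ is its only pure equilibrium. By Theorem 5.3 with $T=1$ and $F=0$, the one-round game has no other mixed equilibrium.

**Step 2: No regulation.** Price 1 earns $h(\frac12-\eta)$ against every rival price. Fix a Nash equilibrium of the repeated game, and suppose that $(1,1)$ is posted almost surely in all rounds after $t$. At a round-$t$ history of positive probability, a seller can deviate and then post 1 forever, losing nothing in later rounds. The play at that history is therefore a one-round equilibrium, namely $(1,1)$. Backward induction on $t$ proves part 1.

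**Step 3: The rival follows.** Consider any play. Let $\theta$ be the fraction of rounds in which seller 1 does not post $K$, and let $\rho$ be seller 2's plausible calibrated regret. We claim that seller 1's average profit is at least
$$\frac{h(K-3)}2+\frac h4-\frac{5(\rho+\theta)}h.\tag{3}$$

Let $\varphi$ be the fraction of rounds in which seller 1 posts $K$ and seller 2 posts less than $K-1$. Swap each price $j<K-1$ of seller 2 for $j+1$. By (1), this gains at least $h/4$ in each such round, at every cost. It loses at most 1 in each round counted by $\theta$, and it changes no other round. So $\varphi\le4(\rho+\theta)/h$.

In the remaining rounds, seller 1 posts $K$ against some $\ell\ge K-1$ and earns
$$h(\ell^-/2-\eta K)\ge h(K-2)/2-h/4.$$
True profits lie in $[0,1]$, so her average falls short of this bound by at most $\theta+\varphi$. This gives (3).

Note that $h(K-3)=(1-4/k)(1-c)$. By symmetry, it suffices to give seller 1 a deviation that incurs no fine and has $\mathbb E[\rho+\theta]\le h^2/20$.

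**Step 4: Mandates.** Let seller 1 deviate to a permitted strategy with $\mathbb E[R_1^T(\bar c)]\le\delta$. By (2) with $z=0$, we have $R_1^T(\bar c)\ge ha\theta$. Seller 2's strategy is permitted, so $\mathbb E[\rho]\le\delta$. Thus $\mathbb E[\rho+\theta]\le\delta+\delta/(ha)\le h^2/50$, which proves part 3.

**Step 5: Commitment under fines.** Let $N=\lfloor rT/(ha)\rfloor$, so that
$$Nha\le rT<(N+1)ha.$$
Take $T\ge100/h^2$ large enough that $N\eta w\ge a$. Let $\tau=N$ for the final test and $\tau=N+1$ for the notice test.

Suppose that seller 1 posts $K+1$ in the first $\tau$ rounds. We claim that, whatever seller 2 does, seller 1 passes if and only if she posts $K$ in all later rounds.

If she does, then her regret at $\bar c$ after round $s\le N$ is $sha/T\le r$, and no round after $\tau$ is improvable at $\bar c$. So she passes.

Suppose instead that she posts another price in some round $t>\tau$. Consider any cost $d=\Delta-z$ in the range.

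- Let $z\le\eta$. By (2), swapping to $K$ gains at least $ha$ in every round in which she did not post $K$. In the final test there are at least $N+1$ such rounds, so her regret exceeds $r$. In the notice test her regret exceeds $r$ after round $N+1$, and round $t$ is improvable.
- Let $z>\eta$. Swapping $K+1$ for $K$ gains at least $Nh(a+\eta w)\ge(N+1)ha$ in the first $N$ rounds, and it never loses. Her regret therefore exceeds $r$ from round $N$ on. In the notice test, round $N+1$ is improvable.

So she fails at every cost, and the claim follows.

**Step 6: Equilibrium under fines.** Fix a subgame-perfect equilibrium. Call a history *committed* if seller 1 posted $K+1$ in the first $\tau$ rounds and $K$ since. At such a history, posting $K$ forever pays at least 0. Posting any other price pays at most $1-F<0$. Her equilibrium strategy therefore posts $K$ at every committed history.

Let seller 1 deviate by posting $K+1$ for $\tau$ rounds and then resuming her equilibrium strategy. She pays no fine, and $\theta=\tau/T\le h^2/100+1/T$.

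After round $\tau$, seller 2 faces the constant price $K$ whatever she does. Every price sequence that she uses with positive probability is optimal against it. If such a sequence passes, then $\rho\le r+1/T$. If it fails, it must be the constant best response $K-1$, since otherwise that response would earn more and pay no larger a fine. In this case $\rho\le\theta$.

In both cases $\rho+\theta\le h^2/50+2/T\le h^2/20$. Part 2 now follows from (3). ∎

### A.2 Proof of Theorem 4.3

**Part 1.** We first claim that some $\delta'>0$ has the following property. On any grid that is $\delta'$-dense in $I$, for any play and any $\hat{\mathbf c}\in C^2$ with $R_1^T(\hat c_1)+R_2^T(\hat c_2)\le\delta'$, seller 1's average profit is within $\varepsilon/2$ of $\Pi_1(\hat{\mathbf c})$.

Otherwise, take counterexamples with $\delta'\to0$. Along a subsequence, the costs converge to some $\hat{\mathbf c}$ and the empirical price distributions converge weakly to some $\mu$ on $I^2$. Any continuous $\sigma:I\to I$ can be rounded to the grids with vanishing error, so
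$$\int\big[u_i(\sigma(p_i),p_j;\hat c_i)-u_i(p_i,p_j;\hat c_i)\big]\,d\mu\le0.$$

Let $J_i$ be the smallest closed interval containing the support of the $i$-th marginal of $\mu$. Take $\sigma$ to be the projection onto the interval $b_i(J_j,\hat c_i)$. By single-peakedness, the integrand is non-negative, and it is positive when $p_i$ lies outside this interval. Hence $J_i\subset b_i(J_j,\hat c_i)$ for both sellers.

Each $b_i(\cdot,\hat c_i)$ is a contraction, so $J_1$ and $J_2$ are single points, and $\mu$ is the point mass at $\mathbf e(\hat{\mathbf c})$. The average profits then converge to $\Pi_1(\hat{\mathbf c})$. This contradiction proves the claim.

Set $\delta=\min\{\delta',\varepsilon\delta'/4\}$, and let $\hat c_1$ attain the maximum in $V_1$. Let seller 1 deviate to a permitted strategy with expected regret at most $\delta$ at $\hat c_1$. Let $\hat c_2$ be the random cost that minimizes seller 2's regret. By Markov's inequality, the two regrets sum to more than $\delta'$ with probability at most $2\delta/\delta'\le\varepsilon/2$. Seller 1's profit is at least $V_1-\varepsilon/2$ outside this event and at least $V_1-1$ on it. The deviation thus earns at least $V_1-\varepsilon$, and so does the equilibrium.

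**Part 2.** Differentiating $e_i=b_i(e_j,\hat c_i)$ gives
$$\frac{\partial e_i}{\partial\hat c_i}=\frac{\partial_cb_i}{1-\partial_qb_1\,\partial_qb_2}>0,\qquad \frac{\partial e_j}{\partial\hat c_i}=\partial_qb_j\,\frac{\partial e_i}{\partial\hat c_i}>0.$$
When $\hat c_1=c_1$, seller 1's first-order condition holds at her true cost. For $m=1,2$ we then have
$$\frac{\partial\Pi_1}{\partial\hat c_m}=(e_1-c_1)\,\frac{\partial x_1}{\partial p_2}\,\frac{\partial e_2}{\partial \hat c_m}>0.$$

By compactness, both derivatives remain positive on $[c_1,c_1+\gamma]\times C$ for some $0<\gamma\le\bar c-c_1$. Hence
$$V_1\ge\Pi_1(c_1+\gamma,\underline c)>\Pi_1(c_1,\underline c).$$
Since $V_1$ does not depend on $c_2$ and $\Pi_1$ is continuous, part 2 follows. ∎

### A.3 Proof of Theorem 5.2

All profits and regrets in this proof are evaluated at $\bar c$. By Lemma 5.1, the given play has $D_i^T\le r$ for all $i$.

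For a seller $i$ and a price $p$, let $A$ be the set of rounds in which she posts $p$, and let
$$U(q)=\sum_{t\in A}u_i^t(q,\mathbf p^t_{-i}).$$
Suppose that $U(q)>U(p)$ for some $q>p$. Let $q^*$ maximize $U$ over $q\ge p$, and raise her price to $q^*$ in all rounds of $A$. We show that no seller's downward regret increases.

A rival's own prices are unchanged. By increasing differences, each of her downward gains weakly decreases in every round.

For seller $i$, the set $A$ is merged with the rounds in which she already posted $q^*$. A maximum of sums is at most the sum of the maxima. So the merged set contributes to $T D_i^T$ at most the old contribution of $q^*$ plus $\max_{m\le q^*}[U(m)-U(q^*)]$. The terms with $m\ge p$ are non-positive, and those with $m<p$ are at most $U(m)-U(p)$. This maximum is therefore at most the old contribution of $p$.

Repeat the operation as long as some seller and price allow it. Prices only rise, so the process stops. At that point no upward swap is profitable, and $R_i^T=D_i^T\le r$ for every $i$.

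Now let the market be stationary and regular, and let $r=0$. Let $m_i$ be the highest price that seller $i$ posts, and let $\bar b_i$ be her largest best response. If $m_i>\bar b_i(\mathbf m_{-i})$, then swapping $m_i$ for $\bar b_i(\mathbf m_{-i})$ gains strictly in every round in which she posts $m_i$. This contradicts $D_i^T=0$.

So $\mathbf m\le\bar{\mathbf b}(\mathbf m)$. Iterating the monotone map $\bar{\mathbf b}$ from $\mathbf m$ reaches a fixed point that is at least $\mathbf m$. Posting this fixed point in every round has zero calibrated regret. ∎

### A.4 Proof of Theorem 5.3

By Lemma 5.1, only the cost $\bar c$ matters for the test. Call a price *excessive* against $\mathbf p_{-i}$ if some lower price earns strictly more at $\bar c$. We use two facts.

- (a) If a price is excessive, then so is every higher price. This follows from single-peakedness at $\bar c$.
- (b) If no lower price earns more at the true cost, then the price is not excessive. This follows from Lemma 5.1.

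We argue by backward induction. Suppose that $\mathbf e^s$ is posted after every history in all rounds $s>t$, and fix a history before round $t$. By (b), no later round is improvable at $\bar c$. Up to an additive constant, seller $i$'s payoff from the round-$t$ profile $\mathbf p$ is therefore
$$\frac1T\,u_i^t(\mathbf p;c_i)-F_i\cdot\mathbf 1[\,p_i\text{ is excessive against }\mathbf p_{-i}\,].$$
Here $F_i=F$ if her regret at $\bar c$ has already exceeded $r$ but $\bar c$ is not yet refuted, and $F_i=0$ otherwise.

By (b), $\mathbf e^t$ is an equilibrium of this game. To show uniqueness, take any mixed equilibrium. Let $m_i^-$ and $m_i^+$ be the lowest and highest prices in seller $i$'s support. Let $\underline b_i$ and $\bar b_i$ be her smallest and largest best responses at her true cost.

Suppose that $m_i^+>b:=\bar b_i(\mathbf m^+_{-i})$. Every $\mathbf p_{-i}$ in the rivals' support has $\bar b_i(\mathbf p_{-i})\le b$. So $b$ earns strictly more than $m_i^+$ against it, and by (a) it incurs no larger a fine. This is a contradiction, and hence $\mathbf m^+\le\bar{\mathbf b}(\mathbf m^+)$. Iterating $\bar{\mathbf b}$ from $\mathbf m^+$ reaches a pure equilibrium of the unregulated round that is at least $\mathbf m^+$. That equilibrium is $\mathbf e^t$, so $\mathbf m^+\le\mathbf e^t$.

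Suppose that $m_i^-<b':=\underline b_i(\mathbf m^-_{-i})$. Against every $\mathbf p_{-i}$ in the rivals' support, true profit increases strictly up to $b'$. So $b'$ earns strictly more than $m_i^-$, and by (b) it is not excessive. This is again a contradiction. Hence $\mathbf m^-\ge\underline{\mathbf b}(\mathbf m^-)$, and iterating downward gives $\mathbf m^-\ge\mathbf e^t$.

Thus $\mathbf m^-=\mathbf m^+=\mathbf e^t$, which completes the induction. ∎

### A.5 Proof of Proposition 5.4

Let seller $i$ post $e_i$ as long as every past profile equals $\mathbf e$. Afterwards, let her run the learner for her true cost on the prices at most $e_i$.

Regret is subadditive over blocks of rounds. Her downward regret at $c_i$ is zero before the first departure from $\mathbf e$, at most $1/T$ in that round, and at most $\varepsilon_T$ in expectation afterwards. So the strategy is permitted.

When the rivals use these strategies, they never price above $\mathbf e_{-i}$. Any price $p$ then earns at most $\max\{0,u_i(p,\mathbf e_{-i};c_i)\}\le u_i(\mathbf e;c_i)$, so no deviation is profitable. ∎

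### A.6 Proof of Proposition 5.5

Fix $q<p$. Condition on the past, on $\pi^t$, and on the rivals' prices in round $t$. The round-$t$ summand of $\widetilde D$ and the quantity $\mathbf 1[p_i^t=p]\,g_i^t(q;\bar c)$ both have expectation $\pi^t(p)\,g_i^t(q;\bar c)$. They differ by at most $1/\underline\pi+1\le2/\underline\pi$.

By Azuma's inequality, their time averages differ by more than $\varepsilon/k$ with probability at most $2\exp(-T\varepsilon^2\underline\pi^2/(8k^2))\le2\alpha/k^2$. There are at most $k^2/2$ pairs. With probability at least $1-\alpha$, each of the $k$ maxima is therefore estimated to within $\varepsilon/k$. ∎

### A.7 Proof of Theorem 6.1

**Part 1.** Let $(p,q)\notin S$ with $q<p$. Take a single seller with demand $x(m)=v(m)/(m-\bar c)$. Here $v$ is a small perturbation of the constant $(\min\mathcal P-\bar c)/2$, with $v(q)>v(p)>v(m)$ for all other prices $m$. This demand is decreasing and lies in $[0,1]$. Increasing differences hold trivially.

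Always posting $p$ has zero $S$-regret at $\bar c$. On any play whose prices are all at least $p$, swapping to $q$ gains at least $v(q)-v(p)$ per round at $\bar c$. By Lemma 5.1, it gains at least as much at every cost in $C$. No such play passes the calibrated test if $r<v(q)-v(p)$.

**Part 2.** Let $L$ be the highest price from which $S$ contains an upward swap, and let $L'$ be the next price above $L$. Both true costs are $\underline c$. Let $c^*=(\underline c+\bar c)/2$.

*The market.* Fix $0<\kappa<\min\mathcal P-\bar c$. For a price $m$, let $y_m$ be the demand curve that equals 1 up to $m$ and shrinks by a factor $\kappa$ at each later price. Its profit is single-peaked with unique peak $m$ at every cost in $C$.

Let $z(p)=v(p)/(p-\underline c)$, where $v$ is single-peaked with its largest value only at $L$ and its second-largest only at $L'$. Take $v$ close to the constant $(\min\mathcal P-\underline c)/2$. Then $z$ is decreasing with values in $(0,1)$, and $(p-c)z(p)$ increases strictly in $p$ for every $c\in[c^*,\bar c]$.

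Choose $0<\lambda\le\min_p z(p)$ with $\lambda(L-\underline c)<v(L')/2$. Define
$$G(c)=\lambda\big[(L-c)-\kappa(L'-c)\big],\qquad r=G(\bar c)/4.$$
The function $G$ is positive and strictly decreasing on $C$. The demand curves are as follows.

| | rival's price at most $L$ | rival's price above $L$ |
|---|---|---|
| seller 1 | $\lambda\,y_L$ | $z$ |
| seller 2 | $\frac r2\,y_L$ | $r\,y_{L'}$ |

This market is regular, and $(L,L)$ is its unique pure equilibrium. Each seller earns more than twice as much at $(L',L')$ as at $(L,L)$. Seller 2's profits lie in $[0,r]$ at every cost, so she always passes.

*The strategies.* Let $N=\lfloor T/4\rfloor$, so that $NG(\bar c)\le rT<(N+1)G(\bar c)$. The sellers post $(L',L)$ for $N+1$ rounds and $(L',L')$ afterwards. After any departure from this path, both post $L$ forever.

On the path, seller 1's regret at cost $c$ after round $s\le N+1$ is $sG(c)/T$. No later round is improvable at $\bar c$, because lower prices earn less and $S$ has no upward swap from $L'$. So she passes.

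For large $T$ we have $NG(c^*)>rT$, so every cost below $c^*$ is refuted in round $N+1$. At every other cost, her regret exceeds $r$ after round $N+1$. If she later posts $L$ against $L'$, the upward swap from $L$ refutes all of these costs, and she is fined.

*Subgame perfection.* Off the path, the rival posts $L$ forever. Posting $L$ is then a best response at every cost. It maximizes profit and refutes no further cost, so it is optimal.

On the path, write $u$ for a seller's profit at $(L',L')$. In the first $N+1$ rounds, conforming earns at least $(3T/4-1)u$ over the remaining rounds, while deviating earns at most $1+Tu/2$. Conforming is better for large $T$.

In later rounds, a deviation cannot raise future profits. Seller 2 is already best responding. Seller 1's only better price is $L$, which costs her the fine $F>1$. So the profile is subgame perfect. Both sellers post $L'>L$ in at least $3T/4-1$ rounds, and neither is fined. ∎
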